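\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,tabularx,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}
\newcommand{\D}{\Delta}\newcommand{\R}{\mathbb R}\newcommand{\Q}{\mathbb Q}\newcommand{\Z}{\mathbb Z}
\newcommand{\p}{\mathbf p}\newcommand{\bP}{\mathbf P}\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Tan}{Tan}
\title{The Reflection Group of the DCCQ Charts: From Markoff Dynamics to Minimality on Multinomial Configurations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}\maketitle

\begin{abstract}
A DCCQ chart identifies the open probability simplex $\D_m^\circ$ with the product of the critical strip and a Euclidean space. Each chart therefore carries the reflection $s\mapsto1-\bar s$ back to an involution of the simplex. We ask what these involutions generate when the distinguished event runs over all groupings of the $m+1$ categories. For three categories the answer is the Markoff group, and all orbits are discrete. For four or more categories we prove that every orbit is dense and that, up to a constant,
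\[
\lambda_m\coloneqq\frac{dp_1\cdots dp_m}{p_0p_1\cdots p_m}
\]
is the only invariant Radon measure. Both statements hold for the diagonal action on $N$ distinct points, for every $N$ and with no exceptional configurations. The proof combines elliptic twist maps, Merel's torsion bound, and a family of tangent-space modules that separates the points of the simplex. We also show that the symmetries $s\mapsto\bar s$ and $s\mapsto1-s$ of the ungrouped charts have only dense orbits exactly when $m\ge3$.
\end{abstract}

\section*{Notation at a glance}
Categories are numbered $0,\ldots,m$. Analytic means real analytic. A Radon measure is a nonnegative Borel measure that is finite on compact sets.
\begin{center}\small
\renewcommand{\arraystretch}{1.18}
\begin{tabularx}{\linewidth}{@{}p{.2\linewidth}X@{}}
\toprule
Symbol & Meaning\\\midrule
$\D_m^\circ,\ \lambda_m$ & Open simplex and its Lebesgue measure in log-ratio coordinates.\\
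$p_A,\ r_A$ & Mass $\sum_{j\in A}p_j$ of an event $A$ and its odds $p_A/(1-p_A)$.\\
$\rho_A,\ \rho_j$ & Reflection attached to $A$; the case $A=\{j\}$.\\
$G_m,\ H_m$ & Groups generated by all $\rho_A$ and by all $\rho_j$.\\
$X_{m,N}$ & Space of ordered $N$-tuples of distinct points of $\D_m^\circ$.\\
$T,\ W_T,\ \vartheta_T$ & A twist map, its periodic vector field, and its rotation number.\\
$\Tan$ & Tangent space.\\
\bottomrule
\end{tabularx}
\end{center}

\section{Introduction}
The coordinate map
\[
\Phi_m(\p)=\left(p_0+i\log\frac{p_1}{p_m},\ \log\frac{p_2}{p_m},\ldots,\log\frac{p_{m-1}}{p_m}\right)
\]
of Y{\i}lmaz \cite{yilmaz} is a diffeomorphism of $\D_m^\circ$ onto $\{0<\Re s<1\}\times\R^{m-2}$. It sets one mass against its complement and records the remaining composition by log-ratios. That paper studies the symmetries $C(s)=\bar s$ and $J(s)=1-s$ of the completed zeta function in this coordinate. It also observes that the distinguished category is a choice, and that categories can be grouped into a single binary outcome.

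Different choices give different critical lines in the same simplex, and hence different reflections $J\circ C$. Our question is what happens when they are composed. Can a function, a closed set, or a measure respect the reflection of every chart at once? The answer depends on the size of the alphabet:
\[
\begin{array}{ccl}
m=1&:&\text{a group of order two},\\
m=2&:&\text{the Markoff group, acting properly discontinuously},\\
m\ge3&:&\text{a minimal action with one invariant measure, on every }X_{m,N}.
\end{array}
\]
The first two rows are classical once the maps are recognized. The contribution of this paper is the third row, which has three parts.
\begin{enumerate}
\item Any $N$ distinct distributions can be carried arbitrarily close to any $N$ prescribed distributions by one word in the reflections.
\item The only invariant Radon measures on $X_{m,N}$ are the multiples of $\lambda_m^N$. In particular, finitely many involutions characterize the Haldane prior $\lambda_m$.
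\item Density of all orbits in $\D_m^\circ$ persists if groupings are forbidden and the conjugations $C$ are admitted instead.
\end{enumerate}
The nearest earlier results are those of Cantat and Dujardin \cite{cd1,cd2} on automorphism groups of projective surfaces, and of Bouilly and Maret \cite{bm} on compact character varieties. They also use twist maps, and they treat the orbit of one point. Here the maps are birational, the dimension is arbitrary, the space is noncompact, and the classification covers any number of points moved simultaneously. Section~\ref{sec:scope} gives a fuller comparison.

Section~\ref{sec:def} defines the group and states the main theorem. Section~\ref{sec:ovr} treats the one-versus-rest reflections. Sections~\ref{sec:twist}--\ref{sec:modules} prove the theorem for four categories, and Section~\ref{sec:large} extends it to all larger alphabets. Section~\ref{sec:conj} treats the conjugations.

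\section{Grouped DCCQ reflections}\label{sec:def}
\subsection{Grouped charts}
Let $A$ be a nonempty proper set of categories. A point of $\D_m^\circ$ is determined by $p_A$ and by its conditional compositions on $A$ and on $A^c$. These compositions have $m-1$ log-ratio coordinates $u_1,\ldots,u_{m-1}$ in total. For $m\ge2$ we obtain a grouped chart $(p_A+iu_1,u_2,\ldots,u_{m-1})$, and $\Phi_m$ is the case $A=\{0\}$. In this chart, $s\mapsto1-\bar s$ exchanges the two masses and retains both compositions.

\begin{definition}[Grouped reflection]
The reflection attached to $A$ is the involution
\begin{equation}\label{eq:rho}
\rho_A(\p)_j\coloneqq\begin{cases}p_j/r_A,&j\in A,\\ p_j\,r_A,&j\notin A.\end{cases}
\end{equation}
We write $G_m$ for the group generated by the $2^m-1$ maps $\rho_A=\rho_{A^c}$.
\end{definition}

On count rays, $\rho_A$ multiplies the entries in $A$ by $k_{A^c}^2$ and the others by $k_A^2$, where $k_A\coloneqq\sum_{j\in A}k_j$. On the ordered kernel $M(\p;\mathbf k)=\prod_jp_j^{k_j}$, with total count $n$, it acts by
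\begin{equation}\label{eq:kernel}
M(\rho_A\p;\mathbf k)=r_A^{\,n-2k_A}\,M(\p;\mathbf k).
\end{equation}

\paragraph{The invariant measure.}
In the coordinates $\theta\coloneqq\log\p\in\R^{m+1}/\R\one$, the measure $\lambda_m$ is Lebesgue measure and
\[
\rho_A(\theta)=\theta-2(\log r_A)\one_A.
\]
Adding $t\one_A$ to $\theta$ adds $t$ to $\log r_A$. Thus $\rho_A$ restricts to a Euclidean reflection on each line parallel to $\one_A$, and it preserves $\lambda_m$.

\subsection{The main theorem}
\begin{theorem}[Minimality and uniqueness of the invariant measure]\label{thm:main}
Let $m\ge3$ and $N\ge1$. For the diagonal action of $G_m$ on $X_{m,N}$:
\begin{enumerate}
\item[(i)] every orbit is dense;
\item[(ii)] every invariant Radon measure is a constant multiple of $\lambda_m^N$.
\end{enumerate}
For $m\le2$ both statements fail, already when $N=1$.
\end{theorem}

\section{One-versus-rest reflections and the ternary case}\label{sec:ovr}
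Represent $\p$ by any positive real vector $\mathbf k$ on its ray. Then $\rho_j$ can be taken to change only the entry $k_j$, and in square-root coordinates it reads
\[
\sqrt{k_j}\longmapsto\frac{\sum_{i\ne j}k_i}{\sqrt{k_j}}.
\]
This is the Vieta involution of the Markoff--Hurwitz equation \cite{hurwitz}. For example, the ternary ray $(2,3,1)$ used in \cite{yilmaz} is sent by $\rho_0$ to $(8,3,1)$. The strip coordinate moves from $\frac13+i\log3$ to $\frac23+i\log3$, and both vectors solve $(k_0+k_1+k_2)^2=6k_0k_1k_2$.

\begin{proposition}[Classical descent]\label{prop:proper}
For $m\ge2$, the group $H_m$ acts properly discontinuously on $\D_m^\circ$.
\end{proposition}
\begin{proof}
The compact sets $\{M(\p;\one)\ge\varepsilon\}$ exhaust the simplex. Follow a reduced word from one point of such a set to another. Call a step $\rho_j$ descending if it starts with $p_j\le\frac12$, and ascending otherwise. By \eqref{eq:kernel} the step multiplies $M(\p;\one)$ by $r_j^{m-1}$.

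A descending step ends with $p_j\ge\frac12$, so the next step also descends. Hence $M(\p;\one)$ first rises and then falls, and all coordinates stay at least $\varepsilon$. Since there is a third category, each descending step after the first starts with $p_j\le\frac12-\varepsilon$. It therefore multiplies $M(\p;\one)$ by at most $1-2\varepsilon$. This bounds the number of descending steps in terms of $\varepsilon$. Reading the word backwards bounds the number of ascending steps.
\end{proof}

We have $|G_1|=2$ and $G_2=H_2$. For $m\le2$, every orbit is therefore closed and discrete, and its counting measure is an invariant Radon measure. This proves the last sentence of Theorem~\ref{thm:main}.

\begin{lemma}[Zariski density]\label{lem:zariski}
For $m\ge2$, no $H_m$-orbit lies in a proper algebraic subset of $\D_m^\circ$.
\end{lemma}
\begin{proof}
The Zariski closure $Y$ of an orbit in $\D_m^\circ$ is invariant. Take $\p\in Y$ and $i\ne j$. Hold the entries of $\mathbf k$ other than $k_i,k_j$ fixed, with sum $R>0$. Put $x_0\coloneqq\sqrt{k_i}$, $x_1\coloneqq\sqrt{k_j}$ and $c\coloneqq(x_0^2+x_1^2+R)/(x_0x_1)>2$. Alternating $\rho_i$ and $\rho_j$ produces a sequence with
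\begin{equation}\label{eq:rec}
x_{n+1}x_{n-1}=x_n^2+R,\qquad x_{n+1}+x_{n-1}=cx_n.
\end{equation}
The ratios $x_{n+1}/x_n$ increase strictly. We obtain infinitely many points of the irreducible conic $x^2+y^2+R=cxy$, so $Y$ contains its whole positive branch.

In logarithmic coordinates, these branches are tangent to the vector fields
\[
(2p_j-1)\mathbf e_i-(2p_i-1)\mathbf e_j.
\]
The local flows of these fields thus preserve $Y$. At each point the fields span the hyperplane orthogonal to $(2p_l-1)_l$. That hyperplane is complementary to $\one$, because $\sum_l(2p_l-1)=1-m\ne0$. Hence $Y$ has interior, and $Y=\D_m^\circ$.
\end{proof}

\section{The quaternary simplex and its twist maps}\label{sec:twist}
In Sections~\ref{sec:twist}--\ref{sec:modules} we take $m=3$. This is the first case with groupings that are not one-versus-rest.

\subsection{Two crossing reflections make a rotation}
For $a=1,2,3$, put $\tau_a\coloneqq\rho_{\{0,a\}}$. Let $\epsilon_{aj}$ be $1$ for $j\in\{0,a\}$ and $-1$ otherwise. Introduce coordinates $\mathbf v\in\R^3$ and functions $\psi,\delta_a$ by
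\begin{equation}\label{eq:coords}
\log p_j=\sum_a\epsilon_{aj}v_a-\psi,\qquad
\psi=-\tfrac14\log M(\p;\one),\qquad
\delta_a\coloneqq\partial_a\psi=\sum_j\epsilon_{aj}p_j.
\end{equation}
The vector $\boldsymbol\delta=(\delta_1,\delta_2,\delta_3)$ determines $\p$. Its entry $\delta_a=2p_{\{0,a\}}-1$ is the signed symmetry defect in the chart of $\{0,a\}$, and $\tau_a$ fixes exactly the surface $\delta_a=0$. The map $\tau_a$ changes only $v_a$, and \eqref{eq:kernel} gives
\begin{equation}\label{eq:psi}
\psi\circ\tau_a=\psi,\qquad \psi\circ\rho_j=\psi-\tfrac12\log r_j.
\end{equation}
Define
\[
T_3\coloneqq\tau_1\circ\tau_2,\qquad V_3\coloneqq\delta_2\partial_1-\delta_1\partial_2,
\]
and define $T_1,V_1,T_2,V_2$ by cyclic permutation. Thus $V_a=\boldsymbol\delta\times\mathbf e_a$. The three fields span three distinct lines exactly when $\delta_1\delta_2\delta_3\ne0$. In that case they span the plane $\ker d\psi$.

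\begin{proposition}[Twist normal form]\label{prop:twist}
For each $a$ there are an analytic vector field $W_a$ and an analytic function $\vartheta_a$ on $\D_3^\circ$ with the following properties.
\begin{enumerate}
\item[(a)] $W_a$ is a positive multiple of $V_a$. Its flow $\phi_a^t$ is an action of $\R/\Z$ that preserves $\lambda_3$ and $\vartheta_a$, and is free where $W_a\ne0$.
\item[(b)] $T_a(\p)=\phi_a^{\vartheta_a(\p)}(\p)$.
\item[(c)] At the barycenter, $d\vartheta_a=-dv_a/\pi$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $a=3$, and put
\[
\alpha\coloneqq2\sqrt{p_0p_3}=2e^{v_3-\psi},\qquad\beta\coloneqq2\sqrt{p_1p_2}=2e^{-v_3-\psi},\qquad v_\pm\coloneqq v_1\pm v_2.
\]
The functions $\alpha,\beta$ are preserved by $\tau_1$, $\tau_2$ and $V_3$. Their common level sets are
\begin{equation}\label{eq:oval}
\alpha\cosh v_++\beta\cosh v_-=1.
\end{equation}
If $\alpha+\beta=1$, this is a single point. There $\delta_1=\delta_2=0$, so $V_3$ vanishes and $\tau_1,\tau_2$ fix the point. Otherwise \eqref{eq:oval} is an oval and a periodic orbit of $V_3$.

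On each plane $v_3=\text{const}$, the field $V_3$ is Hamiltonian for $\psi$ and $dv_1\wedge dv_2$. The maps $\tau_1,\tau_2$ preserve the function and change the sign of the form, so they reverse the flow. Their product is therefore a rotation of each oval in the flow parameter.

Define
\[
\kappa\coloneqq\frac{1-(\alpha+\beta)^2}{1-(\alpha-\beta)^2}\in[0,1),\quad
\eta\coloneqq\frac{1-\alpha+\beta}{1+\alpha+\beta}\in(0,1),\quad
I(\varphi)\coloneqq\int_0^\varphi\frac{dx}{\sqrt{1-\kappa\sin^2x}}.
\]
Appendix~\ref{app} shows that the period and the rotation number are
\begin{equation}\label{eq:rot}
\omega=\frac{4I(\pi/2)}{\sqrt{1-(\alpha-\beta)^2}},\qquad
\vartheta_3=\frac{I(\arcsin\sqrt\eta)}{I(\pi/2)}.
\end{equation}
Both expressions are analytic on all of $\D_3^\circ$. Put $W_3\coloneqq\omega V_3$. It is divergence free, because $V_3$ is divergence free and $V_3\omega=0$. This proves (a) and (b).

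At the barycenter, $\alpha=\beta=\frac12$ and $d\psi=0$, so $d\alpha=-d\beta=\frac12dv_3$. There $\kappa=0$, $d\kappa=0$, $\eta=\frac12$ and $d\eta=-\frac12dv_3$. Differentiating $\frac2\pi\arcsin\sqrt\eta$ gives (c).
\end{proof}

For example, $\alpha=\beta$ gives $\vartheta_3=\frac12$. Correspondingly, $T_3$ exchanges the count rays $(6,3,2,1)$ and $(1,2,3,6)$.

\begin{definition}[Twist]
A twist is a map $T=g^{-1}T_ag$, labeled by the pair $(g,a)$ with $g\in G_3$. We put $W_T\coloneqq g^*W_a$ and $\vartheta_T\coloneqq\vartheta_a\circ g$, and write $\phi_T^t$ for the flow of $W_T$.
\end{definition}
There are countably many twists, and each has properties (a) and (b). A point $\p$ is nonperiodic for $T$ exactly when $W_T(\p)\ne0$ and $\vartheta_T(\p)\notin\Q$.

\subsection{Irrational rotations at every point}
Periodic points of a twist are dense, so an orbit might conceivably be periodic for every twist. An arithmetic argument excludes this.

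Merel's theorem \cite{merel} bounds the order of a torsion point on an elliptic curve over a number field in terms of the degree of the field. A bound depending only on $K$ follows for every finitely generated extension $K$ of $\Q$. Indeed, $K$ is the function field of a variety whose closed points of some bounded degree are Zariski dense. Specializing at such a point of good reduction preserves the order of a torsion point.

\begin{lemma}[Bounded periods]\label{lem:merel}
For every finitely generated field $K\subset\R$ there is an integer $B\ge1$ such that each $T_a$-periodic point with coordinates in $K$ is fixed by $T_a^B$.
\end{lemma}
\begin{proof}
We may assume that $a=3$ and $\alpha+\beta<1$. With $w\coloneqq p_0+p_3$, the oval through $\p$ lies on the curve
\[
(p_0-p_3)^2=w^2-\alpha^2,\qquad(p_1-p_2)^2=(1-w)^2-\beta^2,
\]
which is defined over $K$. It is a biquadratic cover of the $w$-line, branched over the four distinct points $\pm\alpha$ and $1\pm\beta$. Its smooth projective model therefore has genus one. Take $\p$ as origin.

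The maps $\tau_1,\tau_2$ induce nontrivial involutions with fixed points, so each has the form $P\mapsto P_0-P$. Hence $T_3$ is the translation by the $K$-rational point $T_3\p$. The period of $\p$ is the order of this point.
\end{proof}

\begin{proposition}[Spanning by irrational rotations]\label{prop:span}
At every $\p\in\D_3^\circ$, the vectors $W_T(\p)$ for which $\p$ is not $T$-periodic span the tangent space.
\end{proposition}
\begin{proof}
The assertion is invariant under $G_3$, so it suffices to prove it at one point of each orbit. The orbit of $\p$ has coordinates in $K\coloneqq\Q(p_0,\ldots,p_3)$. Take $B$ from Lemma~\ref{lem:merel}. Each $\vartheta_a$ is nonconstant, so $T_a^B$ is not the identity.

By Lemma~\ref{lem:zariski}, the orbit contains a point $\mathbf q$ such that both $\mathbf q$ and $\rho_0\mathbf q$ are moved by all three $T_a^B$ and have distinct nonzero $\delta_1,\delta_2,\delta_3$. Then $\mathbf q$ is nonperiodic for the six twists $T_a$ and $\rho_0T_a\rho_0$. Their vector fields span $\ker d\psi+\ker d(\psi\circ\rho_0)$. By \eqref{eq:coords} and \eqref{eq:psi}, these two planes can coincide only if $\boldsymbol\delta$ is proportional to $(1,1,1)$.
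\end{proof}

\section{Reduction to a tangency condition}\label{sec:tangency}
Write $X\coloneqq X_{3,N}$ and $\bP=(\p^1,\ldots,\p^N)$. The space $X$ is connected, since the removed diagonals have codimension three.

Fix a twist $T$. The torus $(\R/\Z)^N$ acts on $(\D_3^\circ)^N$ through $\phi_T$, one coordinate at a time. The diagonal action of $T$ moves $\bP$ by the torus element $\boldsymbol\vartheta_T(\bP)\coloneqq(\vartheta_T(\p^i))_i$. Let $S_T(\bP)$ be the closed subgroup generated by this element. Its annihilator is
\[
\{\mathbf n\in\Z^N:\mathbf n\cdot\boldsymbol\vartheta_T(\bP)\in\Z\}.
\]
The closure of the $T$-orbit of $\bP$ is the compact set $S_T(\bP)\cdot\bP$. It lies in $X$, because two points on the same circle have the same rotation number and are moved by the same amount.

\begin{definition}[General points and saturation]
Let $Y\subset X$ be a connected analytic submanifold, possibly a point. Call $\bP\in Y$ \emph{general} if each function $\mathbf n\cdot\boldsymbol\vartheta_T$ that takes an integer value at $\bP$ is constant on $Y$. The group $S_T(\bP)$ is the same at all general points. Denote it by $S_T(Y)$, and its Lie algebra by $\mathfrak s_T(Y)\subset\R^N$. We call $Y$ \emph{saturated} at a general point $\bP$ if
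\[
W_T^{\mathbf s}(\bP)\coloneqq\bigl(s_iW_T(\p^i)\bigr)_i\in\Tan_\bP Y
\qquad\text{for all twists $T$ and all }\mathbf s\in\mathfrak s_T(Y).
\]
\end{definition}
The nongeneral points lie in countably many zero sets of nonzero analytic functions on $Y$. They are therefore covered by countably many analytic submanifolds of smaller dimension, and the general points are dense.

\begin{proposition}[Saturation criterion]\label{prop:criterion}
Fix $N$. Suppose that every $Y\subset X$ that is saturated at some general point is open. Then Theorem~\ref{thm:main} holds for $m=3$ and this $N$.
\end{proposition}
\begin{proof}
\emph{Closed sets.} Let $F\subset X$ be nonempty, closed and invariant. Choose a connected analytic submanifold $Y\subset F$ of largest dimension, and a general point $\bP\in Y$. Suppose that $W_T^{\mathbf s}(\bP)\notin\Tan_\bP Y$ for some $\mathbf s\in\mathfrak s_T(Y)$. Flowing a small piece of $Y$ along $W_T^{\mathbf s}$ then produces a submanifold of larger dimension. The flow lines through general points lie in closures of $T$-orbits, so the whole submanifold lies in $F$. This contradicts the choice of $Y$.

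Hence $Y$ is saturated, and $F$ has interior. The boundary of $F$ is closed and invariant and has no interior, so it is empty by what was just proved. Since $X$ is connected, $F=X$.

\emph{Measures.} Let $\mu$ be an invariant Radon measure. Fix a twist $T$ and a closed subgroup $S$ of the torus. We first show that
\begin{equation}\label{eq:inv}
\text{the restriction of $\mu$ to }X_S\coloneqq\{\bP:S_T(\bP)=S\}\text{ is $S$-invariant.}
\end{equation}
For compact $D\subset X$, the set $D'\coloneqq\bigcap_{n\in\Z}T^nD$ is compact and $T$-invariant. These sets exhaust $X$, because every $T$-orbit has compact closure in $X$. The Borel set $D'\cap X_S$ is $S$-invariant and has finite measure. On it, the time averages of a continuous function converge pointwise to its Haar average over $S$. By dominated convergence, the restriction of $\mu$ to this set equals its own $S$-average. This proves \eqref{eq:inv}.

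Suppose that some connected analytic submanifold $Y$ of positive codimension has positive measure, and choose one of least dimension. Then almost every point of $Y$ is general. Choose a general point $\bP$ in the support of $\mu|_Y$. Since $Y$ is not open, there are $T$ and $\mathbf s\in\mathfrak s_T(Y)$ with $W_T^{\mathbf s}(\bP)\notin\Tan_\bP Y$. Let $Y'$ be the set of general points in a small neighborhood of $\bP$ in $Y$. Its images under the flow of $W_T^{\mathbf s}$ are pairwise disjoint for small times. By \eqref{eq:inv} they all have the measure $\mu(Y')>0$. This contradicts $\sigma$-finiteness.

Thus proper analytic subsets of $X$ are null. For $\mathbf n\ne\mathbf 0$ the function $\mathbf n\cdot\boldsymbol\vartheta_T$ is nonconstant on $X$, so $S_T(\bP)$ is the whole torus almost everywhere. By \eqref{eq:inv}, $\mu$ is invariant under the flow of $W_T$ in each coordinate separately. These vector fields are divergence free, and by Proposition~\ref{prop:span} they span every tangent space of $X$. The distribution $\mu/\lambda_3^N$ therefore has zero gradient, and it is constant.
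\end{proof}

\begin{lemma}[Surjective projections]\label{lem:onto}
If $Y$ is saturated at $\bP$, then $\Tan_\bP Y$ projects onto each $\Tan_{\p^i}\D_3^\circ$.
\end{lemma}
\begin{proof}
If $\p^i$ is not $T$-periodic, then $S_T(Y)$ projects onto the $i$th circle. Some $\mathbf s\in\mathfrak s_T(Y)$ then has $s_i\ne0$, so the projection contains $W_T(\p^i)$. Now apply Proposition~\ref{prop:span}.
\end{proof}

For $N=1$ this verifies the hypothesis of Proposition~\ref{prop:criterion}.
\begin{corollary}[One point]\label{cor:one}
Theorem~\ref{thm:main} holds for $m=3$ and $N=1$.
\end{corollary}

\section{Tangent modules and several points}\label{sec:modules}
For $N\ge2$ we must exclude hidden relations between the points. One would like the numbers $1,\vartheta_T(\p^1),\ldots,\vartheta_T(\p^N)$ to be rationally independent, but that is a transcendence question about elliptic integrals. We avoid it by using the derivatives of the rotation numbers.

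\begin{definition}[Tangent module]
For a twist $T$, define an endomorphism of $\Tan_\p\D_3^\circ$ by
\[
n_T(\p)\,\mathbf x\coloneqq d\vartheta_T(\mathbf x)\,W_T(\p).
\]
Let $\mathcal M_\p$ be this tangent space, viewed as a module over the free real algebra on the set of twists, with $T$ acting as $n_T(\p)$.
\end{definition}
The differential of $g\in G_3$ carries $\mathcal M_\p$ to $\mathcal M_{g\p}$, after a relabeling of the twists that depends only on $g$. Simplicity of $\mathcal M_\p$ and the relation $\mathcal M_\p\cong\mathcal M_{\p'}$ are therefore $G_3$-invariant.

\begin{theorem}[Tangent modules separate points]\label{thm:modules}
Every $\mathcal M_\p$ is simple. If $\mathcal M_\p\cong\mathcal M_{\p'}$, then $\p=\p'$.
\end{theorem}
\begin{proof}
Let $\Omega$ be the set of points at which
\begin{itemize}
\item $|\delta_1|,|\delta_2|,|\delta_3|$ are nonzero and distinct;
\item $d\vartheta_1,d\vartheta_2,d\vartheta_3$ are independent, and $d\vartheta_a(V_b)\ne0$ for $a\ne b$.
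\end{itemize}
Near the barycenter, $\delta_a=v_a+O(|\mathbf v|^2)$. Together with Proposition~\ref{prop:twist}(c), this shows that each condition is the nonvanishing of a nonzero analytic function. So $\Omega$ is open and dense. By Corollary~\ref{cor:one} we may move $\p$, and $\p'$ with it, until $g\p\in\Omega$ for all words $g$ of length at most two in the reflections. Put
\[
\Pi\coloneqq\ker d\psi,\qquad\Pi_j\coloneqq\ker d(\psi\circ\rho_j)\quad(j=0,1),
\]
evaluated at $\p$. Primes will denote the same objects at $\p'$.

\emph{Simplicity.} Let $E\ne0$ be a submodule. Some $d\vartheta_a$ is nonzero on $E$, so $V_a\in E$. Applying $n_{T_b}$ gives $V_b\in E$ for each $b\ne a$. Hence $\Pi\subset E$. The same argument at $\rho_0\p$ gives $\Pi_0\subset E$. These planes are distinct, as in Proposition~\ref{prop:span}, so $E=\mathcal M_\p$.

\emph{The module determines $\boldsymbol\delta$ up to scale.} Let $L:\mathcal M_\p\to\mathcal M_{\p'}$ be an isomorphism. It carries the image of $n_{T_a}(\p)$ onto that of $n_{T_a}(\p')$, so $L(\R V_a)=\R V_a'$. The three lines $\R V'_a$ are then distinct. Thus all $\delta_a'$ are nonzero and $L\Pi=\Pi'$. The same argument at $\rho_j\p$ gives $L\Pi_j=\Pi_j'$.

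For a tangent vector $\sum_ax_a\partial_a$, use the coordinates $y_a\coloneqq\delta_ax_a$ at $\p$ and $y_a\coloneqq\delta'_ax_a$ at $\p'$. Both $\Pi$ and $\Pi'$ become the plane $y_1+y_2+y_3=0$, and the three lines are cut out in it by $y_a=0$. A linear automorphism of a plane that preserves three distinct lines is a scalar. So $\Pi\cap\Pi_j$ and $\Pi'\cap\Pi_j'$ are the same subspace in these coordinates.

Put $z_a\coloneqq1/\delta_a$. By \eqref{eq:psi} and \eqref{eq:coords},
\[
\Pi\cap\Pi_j=\Pi\cap\ker dp_j=\Bigl\{\sum_ay_a=0,\ \sum_a\epsilon_{aj}z_ay_a=0\Bigr\},
\]
and likewise at $\p'$. The cases $j=0$ and $j=1$ give
\[
\mathbf z'\in\operatorname{span}\{\mathbf z,(1,1,1)\}\cap\operatorname{span}\{\mathbf z,(1,-1,-1)\}.
\]
Since $z_2\ne z_3$, this intersection is $\R\mathbf z$. Hence $\boldsymbol\delta'=c\,\boldsymbol\delta$ for some $c\ne0$.

\emph{The scale is one.} The function
\[
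Q\coloneqq\frac{\delta_2+\delta_3}{\delta_2-\delta_3}=\frac{p_0-p_1}{p_2-p_3}
\]
has the same finite nonzero value at $\p$ and $\p'$. The preceding step also applies to the pair $\tau_1\p,\tau_1\p'$, so $Q\circ\tau_1$ agrees at $\p$ and $\p'$ as well. By \eqref{eq:rho}, $Q\circ\tau_1=Q/r_{\{0,1\}}^2$. The two points therefore have the same odds $r_{\{0,1\}}$, and so $\delta_1'=\delta_1$. Thus $c=1$ and $\p'=\p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $m=3$]
Let $Y\subset X_{3,N}$ be saturated at a general point $\bP$. Put $E\coloneqq\Tan_\bP Y\subset\bigoplus_i\mathcal M_{\p^i}$. Take $\mathbf x=(\mathbf x^i)_i\in E$ and a twist $T$, and let $s_i\coloneqq d\vartheta_T(\mathbf x^i)$.

If $\mathbf n$ annihilates $S_T(Y)$, then $\mathbf n\cdot\boldsymbol\vartheta_T$ is constant on $Y$, so $\mathbf n\cdot\mathbf s=0$. Hence $\mathbf s\in\mathfrak s_T(Y)$, and saturation gives
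\[
\bigl(n_T(\p^i)\mathbf x^i\bigr)_i=W_T^{\mathbf s}(\bP)\in E.
\]
Thus $E$ is a submodule. By Theorem~\ref{thm:modules} the summands are simple and pairwise nonisomorphic, so $E$ is the sum of some of them. By Lemma~\ref{lem:onto} it is the sum of all of them. Therefore $Y$ is open, and Proposition~\ref{prop:criterion} applies.
\end{proof}

\section{Larger alphabets}\label{sec:large}
Let $m\ge4$, and let $\mathcal P$ be an ordered partition of the categories into four nonempty blocks. The block masses $\pi_{\mathcal P}(\p)$ and the compositions within the blocks give a splitting
\[
\D_m^\circ\cong\D_3^\circ\times\Sigma_{\mathcal P}.
\]
The reflections attached to unions of blocks generate a copy of $G_3$, acting on the first factor only. In logarithmic coordinates, each fiber $\D_3^\circ\times\{*\}$ is an affine subspace directed by the indicator vectors of the blocks, and $\lambda_3$ is Lebesgue measure on it.

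\begin{proof}[Proof of Theorem~\ref{thm:main} for $m\ge4$]
Let $U_{\mathcal P}\cong X_{3,N}\times\Sigma_{\mathcal P}^N$ be the set of configurations whose $N$ images under $\pi_{\mathcal P}$ are distinct. Put $U\coloneqq\bigcap_{\mathcal P}U_{\mathcal P}$. Its complement in $(\D_m^\circ)^N$ is a finite union of closed submanifolds of codimension three, so $U$ is open, dense and connected.

\emph{Every nonempty closed invariant set $F$ meets $U$.} Choose $\bP\in F$ to maximize the number of triples $(i,i',\mathcal P)$ with $\pi_{\mathcal P}\p^i\ne\pi_{\mathcal P}\p^{i'}$. Suppose that $\pi_{\mathcal P}\p^i=\pi_{\mathcal P}\p^{i'}$ for some $\mathcal P$ and $i\ne i'$. Take a category $j$ at which $\p^i$ and $\p^{i'}$ differ, and a partition $\mathcal Q$ having $\{j\}$ as a block.

Apply the case $m=3$ to the distinct members of the list $(\pi_{\mathcal Q}\p^l)_l$. It shows that we stay in $F$ if we slightly change the block-mass vector $\pi_{\mathcal Q}\p^i$ at all points sharing it, and leave the other points alone. This does not move $\p^{i'}$. The image $\pi_{\mathcal P}\p^i$ is an affine function of the changed vector. The function is nonconstant, since it tends to a vertex as the mass of $\{j\}$ tends to $1$. A suitable small change therefore creates a new triple and destroys none. This contradiction shows that $\bP\in U$.

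\emph{Minimality.} By the case $m=3$, the set $F\cap U_{\mathcal P}$ is a union of fibers $X_{3,N}\times\{*\}$. Choose $\mathcal P$ with $\{j\}$ as a block. Then $F\cap U$ is locally invariant under translating any one point along $\mathbf e_j$. This holds for all $j$, so $F\cap U$ is open and closed in $U$. Hence $F\supset U$ and $F=X_{m,N}$.

\emph{Measures.} Let $\mu$ be an invariant Radon measure. For each relatively compact Borel set $D\subset\Sigma_{\mathcal P}^N$, the measure $\mu(\,\cdot\times D)$ on $X_{3,N}$ is Radon and $G_3$-invariant. It is thus a multiple of $\lambda_3^N$, and $\mu|_{U_{\mathcal P}}=\lambda_3^N\otimes\nu_{\mathcal P}$ for some measure $\nu_{\mathcal P}$. Varying $\mathcal P$ shows that $\mu|_U$ is locally invariant under all translations. So $\mu=c\lambda_m^N$ on $U$. By minimality the images of $U$ under $G_m$ cover $X_{m,N}$, and the equality holds everywhere.
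\end{proof}

The full power $(\D_m^\circ)^N$ is a disjoint union of invariant copies of the spaces $X_{m,l}$, one for each partition of $\{1,\ldots,N\}$ into $l$ classes. The closure of each copy is a partial diagonal $(\D_m^\circ)^l$. Applying the theorem to each copy gives the following.

\begin{corollary}[All joint invariants]
Let $m\ge3$. The closed $G_m$-invariant subsets of $(\D_m^\circ)^N$ are the unions of partial diagonals, counting the whole space as one. The invariant Radon measures are the nonnegative combinations of the measures $\lambda_m^l$ on these diagonals. In particular, every continuous invariant function of $N$ distributions is constant.
\end{corollary}

\begin{corollary}[Count rays]
For $m\ge3$, the positive count rays fall into infinitely many $G_m$-orbits, each dense in $\D_m^\circ$.
\end{corollary}
\begin{proof}
Each reflection multiplies each ratio $k_i/k_j$ by a rational square. The class of $k_0/k_1$ in $\Q^\times/\Q^{\times2}$ is therefore an invariant with infinitely many values. Density is Theorem~\ref{thm:main}.
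\end{proof}

\section{Conjugations in place of groupings}\label{sec:conj}
We now use only $\Phi_m$ and its composites with permutations of the categories. For $m\ge2$, let $\Gamma_m$ be generated by the maps that $C$ and $J$ induce in these charts, with the additional real coordinates held fixed. This group contains $H_m$.

\begin{theorem}[The ungrouped charts]\label{thm:conj}
The group $\Gamma_2$ acts properly discontinuously on $\D_2^\circ$. For $m\ge3$, every $\Gamma_m$-orbit is dense in $\D_m^\circ$.
\end{theorem}
\begin{proof}
For $m=2$ the conjugations are transpositions of categories. So $H_2$ has finite index in $\Gamma_2$, and Proposition~\ref{prop:proper} applies.

Let $m\ge3$, and let $F$ be nonempty, closed and invariant. Call $\p$ \emph{$i$-irrational} if the numbers $\log(p_j/p_l)$ with $j,l\ne i$ span a $\Q$-vector space of dimension at least two.

\emph{An $i$-irrational point of $F$ brings its whole slice $\{p_i=\sigma\}$ into $F$.} The conjugations with distinguished category $i$ preserve this slice. On its contrasts they include $u_j\mapsto-u_j$ and $u_j\mapsto2u_l-u_j$, and so they generate the maps $u_j\mapsto u_j\pm2u_l$. We may suppose that $u_1,u_2$ are rationally independent. Adding even multiples of them brings each other contrast near any prescribed value. On $(u_1,u_2)$ the maps generate a subgroup of finite index in $\mathrm{SL}_2(\Z)$. By Hedlund's theorem \cite{hedlund}, such a subgroup has a dense orbit at each vector with rationally independent coordinates.

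\emph{Such a point exists.} By Lemma~\ref{lem:zariski}, $F$ contains a point with $p_2\ne p_3$. Normalize $k_3=1$, and form the sequence \eqref{eq:rec} for the categories $0$ and $1$. If no resulting point were $0$-irrational or $1$-irrational, every $x_n$ would be a rational power of $k_2$. The pairs
\[
\left(\frac{x_{n+1}}{cx_n},\frac{x_{n-1}}{cx_n}\right)
\]
would then be infinitely many solutions of $x+y=1$ in a multiplicative group of finite rank. That equation has only finitely many solutions in such a group \cite{bs}.

\emph{From a slice to the simplex.} We now have $\{p_i=\sigma\}\subset F$ for some $i$ and $\sigma$. Fix $j\ne i$ and $0<\sigma'<1-\sigma$. Within $\{p_i=\sigma,\ p_j=\sigma'\}$, vary two further coordinates $p_l,p_{l'}$ with their sum fixed. The pair $(\log(p_l/p_i),\log(p_{l'}/p_i))$ traces a strictly convex curve, which meets each rational line at most twice. So some point on it is $j$-irrational, and $F$ contains $\{p_j=\sigma'\}$. As $\sigma'$ varies, this shows that $F$ has interior. Its boundary is then empty, as in Proposition~\ref{prop:criterion}, and $F=\D_m^\circ$.
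\end{proof}

\section{Positioning, scope, and limitations}\label{sec:scope}
\paragraph{Established ingredients.}
The charts, the grouping operation and the maps $C,J$ come from \cite{yilmaz}, and log-ratio geometry from \cite{aitchison}. The descent in Proposition~\ref{prop:proper} is that of Markoff and Hurwitz \cite{hurwitz}. The ternary map on counts is also the mutation rule for weighted projective planes \cite{ak}. Statistically, $\rho_A$ is a Jeffrey update \cite{jeffrey}. After normalization it is a Sinkhorn step toward $p_A=\frac12$ with overrelaxation parameter $2$ \cite{thibault}. Jaynes \cite{jaynes} derived the Haldane prior from invariance under a continuous group of updates.

For $m=3$, the variables $x_a=e^{v_a}$ turn the level sets of $\psi$ into the positive parts of the K3 surfaces
\[
x_1^2+x_2^2+x_3^2+x_1^2x_2^2x_3^2=e^\psi x_1x_2x_3
\]
studied in \cite{flst}. The $\tau_a$ are their three involutions, and the $T_a$ are QRT maps \cite{duistermaat}. Replacing a twist by its circle action is the method of \cite{gx,cd1,bm}. Uniform torsion bounds have long been used to prove density of rational points on elliptic surfaces \cite{bt,vanluijk}, and Lemma~\ref{lem:merel} borrows that idea.

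\paragraph{Comparison with earlier classifications.}
Cantat and Dujardin \cite{cd1} classify the invariant probability measures of non-elementary automorphism groups of projective surfaces that contain a parabolic element. In \cite[Theorem~1.9]{cd2} they construct actions on real rational surfaces with infinite invariant area and with every infinite orbit dense. They also name birational maps and higher dimensions as a challenge \cite[\S1.2]{cd2}. Bouilly and Maret \cite{bm} show that an ergodic probability measure on a Deroin--Tholozan component is the Goldman measure or is carried by a finite orbit.

Theorem~\ref{thm:main} concerns one explicit birational family in every dimension $m\ge3$. For that family it classifies all invariant Radon measures, finite or not, together with all their joint versions. This is an infinite-measure counterpart of minimal self-joinings of all orders \cite{rudolph}. The passage to several points rests on Theorem~\ref{thm:modules}. We have not found these groups, or this use of tangent modules, in earlier work.

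\paragraph{Claims not made.}
The theorem approximates maps on finite sets, and it gives neither uniform approximation on open sets nor a bound on word length. Theorem~\ref{thm:conj} concerns the orbits of single points only. Nothing here bears on the location of zeros of $\zeta$.

\section{Discussion and further directions}\label{sec:discussion}
The two halves of the generating set play different roles when $m=3$. The one-versus-rest reflections have discrete orbits that escape every algebraic condition. The three balanced reflections supply rotations but preserve the kernel $M(\p;\one)$. Neither subgroup has a dense orbit. It would be natural to determine which families of events generate a minimal action for general $m$.

Two other questions remain open here. Is $G_m$ discrete in the compact-open topology, although it is dense in the topology of pointwise convergence? Does $\Gamma_m$ also act minimally on $X_{m,N}$ for $m\ge3$ and $N\ge2$?

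\section{Conclusion}
With three categories, the critical-line reflections of the DCCQ charts generate Markoff dynamics, and many continuous functions and measures respect all of them. A fourth category allows two groupings to cross, and their reflections compose to an elliptic rotation. From four categories on, the only joint invariants of the reflections, among closed sets and Radon measures, are those built from equality of points and the measure $\lambda_m$.

\appendix
\section{Auxiliary calculations}\label{app}
We derive \eqref{eq:rot} on an oval with $\alpha+\beta<1$. From \eqref{eq:coords},
\[
w=p_0+p_3=\alpha\cosh v_+,\qquad
\delta_1=\alpha\sinh v_++\beta\sinh v_-,\qquad
\delta_2=\alpha\sinh v_+-\beta\sinh v_-.
\]
The flow of $V_3$ is $\dot v_+=-2\beta\sinh v_-$, $\dot v_-=2\alpha\sinh v_+$. Hence
\[
\dot w^2=4(w^2-\alpha^2)\bigl((1-w)^2-\beta^2\bigr).
\]
Changing the sign of $v_+$ or of $v_-$ reverses the flow, so the four quarters of the oval take equal times. On the quarter $v_\pm\ge0$, the mass $w$ decreases from $1-\beta$ to $\alpha$. The substitution
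\[
\sin^2\varphi=\frac{(1+\alpha-\beta)(w-\alpha)}{(1-\alpha-\beta)(w+\alpha)}
\qquad\text{gives}\qquad
|dt|=\frac{|d\varphi|}{\sqrt{1-(\alpha-\beta)^2}\,\sqrt{1-\kappa\sin^2\varphi}},
\]
with $\varphi$ decreasing from $\pi/2$ to $0$. This yields the period $\omega$.

The fixed point of $\tau_2$ on this quarter has $\delta_2=0$. There $w=\frac12(1+\alpha^2-\beta^2)$, which gives $\sin^2\varphi=\eta$. Its mirror image under $v_+\mapsto-v_+$ has $\delta_1=0$ and is fixed by $\tau_1$. With $\vartheta_3$ as in \eqref{eq:rot}, the flow takes the fraction $\vartheta_3/2$ of a period to go from the first point to the second. In the normalized time $t\in\R/\Z$ measured from the first point, $\tau_2(t)=-t$ and $\tau_1(t)=\vartheta_3-t$. Therefore $T_3(t)=t+\vartheta_3$.

\end{document}
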